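\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eqdef}{\mathrel{\mathop:}=}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Pe}{\mathrm{P}_{\mathrm{e}}}
\newcommand{\Pbar}{\bar{\mathrm{P}}_{\mathrm{e}}}
\newcommand{\Er}{\mathrm{E}_{\mathrm{r}}}
\newcommand{\Eo}{\mathrm{E}_{\mathrm{o}}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
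\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{The optimal pre-factor of the $q$-ary erasure channel near the critical rate: a prime power dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum average error probability of the $q$-ary erasure channel is determined up to a factor $1+o(1)$ on an interval of rates that ends at the critical rate. Inside this interval it is asymptotic to $\kappa e^{-N\Er(R)}$, where $N$ is the blocklength and $\Er$ is the random coding exponent. The constant $\kappa$ depends on the prime factorization of $q$. If $q$ is not a prime power, then $\kappa=1/2$, so no code asymptotically improves on independent random codewords. If $q$ is a prime power and the code size is a power of $q$, then $\kappa=1/q$, which random linear codes attain. Both constants are halved at the critical rate. The converse holds for all codes. It shows that codes that beat the constant $1/2$ give rise to matroids so dense that $q$ must be the order of a finite field.
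\end{abstract}

\section{Introduction}
\label{sec:intro}

The random coding bound gives the correct error exponent of a discrete memoryless channel between the critical rate and capacity \cite{sgb}. The study of the sub-exponential pre-factor goes back to Elias \cite{elias} and Dobrushin \cite{dobrushin}. Altu\u{g} and Wagner \cite{aw14} found that the order of the random coding pre-factor depends on whether the channel is \emph{singular}, that is, whether all inputs that can produce a given output do so with the same probability. Erasure channels are the basic example. For symmetric channels above the critical rate, they later showed that these orders are optimal among all codes \cite{aw19}.

Singular channels have a special feature below the critical rate: the pre-factor of the i.i.d.\ ensemble is of constant order \cite[Theorem~3]{aw14}. Honda \cite[Theorem~3]{honda} showed that it tends to $1/2$, and to $1/4$ at the critical rate. These results concern one ensemble, as do the known evaluations of random linear and unstructured codes on erasure channels \cite{liva,chan}. They leave open how much a well-designed code can gain. For the binary symmetric channel, Barg and McGregor \cite{bm} and Burnashev \cite{burnashev} found intervals below the critical rate on which the random coding exponent is optimal, but their results do not address the pre-factor.

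In this work we determine the pre-factor of the \emph{best} code for the $q$-ary erasure channel. For every $q\ge2$ and every erasure probability in $(0,1)$, there is an interval of rates just below the critical rate on which the following hold.
\begin{enumerate}
\item If $q$ is not a prime power, then the minimum average error probability of a code of blocklength $N$ and rate $R$ is
\begin{equation}
\left(\frac12+o(1)\right)e^{-N\Er(R)}.
\label{eq:intro1}
\end{equation}
\item If $q$ is a prime power and the number of codewords is a power of $q$, then it is
\begin{equation}
\left(\frac1q+o(1)\right)e^{-N\Er(R)}.
\label{eq:intro2}
\end{equation}
\end{enumerate}
Thus the constants for $q=5,6,7$ are $1/5,1/2,1/7$. We also obtain the constant at the critical rate. Just above that rate, we determine it up to an error proportional to the excess rate.

The gain in \eqref{eq:intro2} has a simple source. If two words of a linear code agree on the unerased positions, then so do all $q$ words on the line through them. Confusable pairs therefore occur in groups, and fewer messages are lost per pair. The main task is to prove \eqref{eq:intro1}, which says that without a field of order $q$ no code obtains any part of this gain. No algebraic structure is assumed of the code. We extract a matroid from its confusable triples and apply the growth rate theorem of Geelen, Kung and Whittle \cite{gkw}.

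\section{Notation, Definitions and Statement of the Results}

\subsection{Notation}
Boldface letters denote vectors, and $x_i$ is the $i$th component of $\bx$. Logarithms without a subscript are natural. We write $a_N\sim b_N$ if $a_N/b_N\to1$. The input alphabet $\cX$ has $q\ge2$ elements. Matroid terminology follows \cite{oxley}. In particular, a \emph{point} is a flat of rank one.

\subsection{Definitions}
The channel erases each symbol independently with probability $\varepsilon\in(0,1)$ and otherwise delivers it unchanged. Define
\[
\Eo\eqdef-\log\left(\varepsilon+\frac{1-\varepsilon}{q}\right),\qquad
\theta\eqdef\frac{1-\varepsilon}{1-\varepsilon+q\varepsilon}.
\]
The critical rate is $\Rcr=\theta\log q$, and $\Er(R)=\Eo-R$ for $R\le\Rcr$.

An $(N,M)$ \emph{code} $\cC$ is a list of $M$ equiprobable words of $\cX^N$, with repetitions allowed. A set $J$ of unerased positions splits $\cC$ into \emph{classes} of words that agree on $J$. A maximum likelihood decoder errs on $c-1$ members of a class of size $c$. If ties are counted as errors, as in \cite{aw14}, then it errs on all $c$ members whenever $c\ge2$. We treat both conventions at once by fixing $\tau=0$ for the first and $\tau=1$ for the second, and setting
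\[
\psi(c)\eqdef(c-1+\tau)\,1\{c\ge2\}.
\]

Let $D_t(\cC)$ be the expected sum of $\psi$ over the class sizes when $J$ is a uniformly random set of $t$ positions. The error probability given that $t$ symbols are unerased is $p_t(\cC)\eqdef D_t(\cC)/M$. The average error probability is
\begin{equation}
\Pe(\cC)=\sum_{t=0}^N b(t)\,p_t(\cC),\qquad b(t)\eqdef\binom Nt(1-\varepsilon)^t\varepsilon^{N-t}.
\label{eq:Pe}
\end{equation}
Let $\Pe^*(N,M)$ be the minimum of $\Pe(\cC)$ over all $(N,M)$ codes. Let $\Pbar(N,M)$ be its mean when the codewords are independent and uniform.

\begin{definition}
Let $\ell_q\eqdef q$ if $q$ is a prime power and $\ell_q\eqdef2$ otherwise, and set
\[
\kappa\eqdef\frac1{\ell_q-\tau}.
\]
A code size $M$ is \emph{admissible} if $\ell_q=2$ or if $M$ is a power of $q$.
\end{definition}

For a nonempty family of words of $\cX^n$, let $\pi(\cdot)$ denote the fraction of positions at which all of them carry the same symbol.

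\begin{definition}
Let $\delta>0$.
\begin{itemize}
\item[(i)] A set $\cL\subseteq\cX^n$ is \emph{$\delta$-separated} if $\pi(\bx,\bx')\le1/q+\delta$ for all distinct $\bx,\bx'\in\cL$.
\item[(ii)] Three distinct words of such a set are \emph{collinear} if $\pi(\bx,\bx',\bx'')\ge1/q-\delta$.
\item[(iii)] An ordered pair of distinct words of $\cL$ is \emph{covered} if it lies in a collinear triple of $\cL$.
\end{itemize}
\end{definition}

\subsection{Results}

\begin{theorem}
\label{thm:main}
Fix $q\ge2$ and $\varepsilon\in(0,1)$. There exist $R_0\in[0,\Rcr)$, $R_1>\Rcr$ and $K_1>0$, depending only on $q$ and $\varepsilon$, with the following property. Let $M=M_N$ be admissible with $\log M=NR+O(1)$.
\begin{itemize}
\item[(i)] If $R_0<R<\Rcr$, then
\[
\Pe^*(N,M)\sim\kappa\,Me^{-N\Eo}.
\]
\item[(ii)] If $R=\Rcr$, then
\[
\Pe^*(N,M)\sim\frac\kappa2\,Me^{-N\Eo}.
\]
\item[(iii)] If $\Rcr<R<R_1$, then with $U_N\eqdef\sum_{t\ge\log_qM}b(t)Mq^{-t}$,
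\[
\limsup_{N\to\infty}\left|\frac{\Pe^*(N,M)}{U_N}-\kappa\right|\le K_1(R-\Rcr).
\]
\end{itemize}
Further, for fixed $q$ one can take $R_0/\Rcr\to0$ as $\varepsilon\to1$.
\end{theorem}

\begin{corollary}
\label{cor:iid}
Let $R_0<R\le\Rcr$ and $M=\lceil e^{NR}\rceil$. Then $\Pe^*(N,M)\sim\Pbar(N,M)$ if and only if $q=2$ or $q$ is not a prime power.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:main} and Corollary~\ref{cor:iid} are proved in Section~\ref{sec:main}.
\end{IEEEproof}

Both follow from a non-asymptotic result on the error probability for a given number of received symbols.

\begin{theorem}
\label{thm:overhead}
Fix $q\ge2$.
\begin{itemize}
\item[(i)] For every $A\ge1$ there exist $\eta,\alpha,m_0>0$, depending only on $q$ and $A$, with the following property. If $t\le N$ and the overhead $m\eqdef t-\log_qM$ satisfies
\begin{equation}
m_0\le m\le\min\{A\log_qM,\ \eta(N-t)\},
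\label{eq:range}
\end{equation}
then every $(N,M)$ code $\cC$ has
\[
p_t(\cC)\ge(1-e^{-\alpha m})\,\kappa\,Mq^{-t}.
\]
\item[(ii)] If $M$ is admissible, then there is an ensemble of $(N,M)$ codes with $\Ex[p_t]\le\kappa Mq^{-t}$ for all $t$.
\item[(iii)] If $q\ge3$ is a prime power and $M\ge4$ is arbitrary, then there is an ensemble of $(N,M)$ codes with $\Ex[p_t]\le\bigl(\frac1{2-\tau}-\frac1{12q}\bigr)Mq^{-t}$ for all $t$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:overhead}.
\end{IEEEproof}

The factorization of $q$ enters the converse only through the next result.

\begin{theorem}
\label{thm:rigid}
Suppose that $q$ is not a prime power. There exists $\delta\in(0,1/(4q^3)]$, depending only on $q$, such that for every $n$, every $\delta$-separated set $\cL\subseteq\cX^n$ of size $K\ge1/\delta$ has at most $K^{2-\delta}$ covered pairs.
\end{theorem}
\begin{IEEEproof}
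See Section~\ref{sec:rigid}.
\end{IEEEproof}

\begin{remark}
\begin{itemize}
\item[(i)] With ties counted as errors, \cite[Theorem~3(i)]{aw14} gives the upper bound $e^{-N\Er(R)}$. If $q$ is not a prime power, Theorem~\ref{thm:main} shows that on $(R_0,\Rcr)$ this bound is asymptotically exact for the best code, including its constant $1$.
\item[(ii)] The lower bounds also hold for the maximal error probability, since it is at least the average.
\item[(iii)] The constant $\kappa$ does not describe small overheads. Let $q=q_1q_2$ with $q_1,q_2$ large coprime prime powers. By Theorem~\ref{thm:overhead}(ii) and the union bound, a product of two linear codes achieves $p_t\le1/(q_1-\tau)+1/(q_2-\tau)$ at overhead zero.
\item[(iv)] Several questions remain open. We do not find the exact constant above $\Rcr$, or for inadmissible $M$. Theorem~\ref{thm:rigid} is proved by compactness, so we give no numerical value of $R_0$ when $q$ is not a prime power.
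\end{itemize}
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

In this section we assume Theorem~\ref{thm:overhead}. Let $r\eqdef R/\log q$, $k\eqdef\lceil\log_qM\rceil$ and $G_N\eqdef Me^{-N\Eo}$. Let $\tilde b$ be the binomial distribution with parameters $N$ and $\theta$. Then
\begin{equation}
b(t)Mq^{-t}=G_N\tilde b(t).
\label{eq:tilt}
\end{equation}
By \eqref{eq:Pe} and Theorem~\ref{thm:overhead}(ii),
\begin{equation}
\Pe^*(N,M)\le\kappa U_N+\sum_{t<k}b(t).
\label{eq:upper}
\end{equation}

\subsection{Proof of items (i) and (ii)}
Write $\eta_A$ for the constant in Theorem~\ref{thm:overhead}(i), and define
\[
R_0\eqdef(\log q)\inf_{A\ge1}\max\left\{\frac\theta{1+A},\ \theta-\eta_A(1-\theta)\right\}.
\]
Then $R_0<\Rcr$. As $\varepsilon\to1$ we have $\theta\to0$, so for each fixed $A$ the first term of the maximum is eventually the larger. Hence $R_0/\Rcr\to0$.

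Let $R_0<R\le\Rcr$, and choose $A$ with $\theta-r<\min\{Ar,\eta_A(1-\theta)\}$. Since $q^{k-1}<M$, equation \eqref{eq:tilt} gives
\begin{equation}
\sum_{t<k}b(t)\le2G_N\max_t\tilde b(t)=O(G_N/\sqrt N).
\label{eq:low}
\end{equation}
By \eqref{eq:tilt} and the central limit theorem, $U_N\sim G_N$ if $R<\Rcr$, and $U_N\sim G_N/2$ if $R=\Rcr$. In both cases the set
\[
\mathcal T_N\eqdef\{t:\ t\ge k+N^{1/4},\ |t-N\theta|\le N^{3/4}\}
\]
carries a fraction $1-o(1)$ of the sum $U_N$. Uniformly on $\mathcal T_N$ we have $m\to\infty$ and $m/N\to\theta-r$, so \eqref{eq:range} holds for large $N$. Theorem~\ref{thm:overhead}(i) now gives $\Pe^*(N,M)\ge(\kappa-o(1))U_N$. Together with \eqref{eq:upper} and \eqref{eq:low}, this proves both items.

\subsection{Proof of item (iii)}
Let $\beta\eqdef\frac{(1-r)\theta}{r(1-\theta)}$, and choose $R_1$ so that $3/4\le\beta<1$ for $\Rcr<R<R_1$. Put $u_i\eqdef b(k+i)Mq^{-k-i}$. The ratio $u_{i+1}/u_i$ decreases in $i$ and tends to $\beta$ for each fixed $i$. By dominated convergence, $U_N/u_0\to1/(1-\beta)$.

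For each fixed $i\ge m_0$, Theorem~\ref{thm:overhead}(i) with $A=1$ applies to $t=k+i$ once $N$ is large. Hence
\[
\liminf_{N\to\infty}\frac{\Pe^*(N,M)}{u_0}\ge\kappa\sum_{i\ge m_0}\beta^i(1-e^{-\alpha i})\ge\frac\kappa{1-\beta}-m_0-1-\frac1{1-e^{-\alpha}}.
\]
For $t\le k$ we have $b(t-1)/b(t)\le b(k-1)/b(k)$, and the right side tends to $1/(q\beta)\le2/3$. Also $b(k)\le qu_0$. Thus \eqref{eq:upper} gives
\[
\limsup_{N\to\infty}\frac{\Pe^*(N,M)}{u_0}\le\frac\kappa{1-\beta}+2q.
\]
Item (iii) follows, because $1-\beta\le(r-\theta)/(\theta(1-\theta))$.

\subsection{Proof of Corollary~\ref{cor:iid}}
The estimates of $U_N$, $\mathcal T_N$ and \eqref{eq:low} do not use admissibility. For independent codewords, the number of other members in the class of the transmitted word is binomial with parameters $M-1$ and $q^{-t}$. The loss per member of a class of size $c$ is $\psi(c)/c\le(c-1)/(2-\tau)$, with equality at $c=2$. Therefore
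\[
\frac{(M-1)q^{-t}(1-Mq^{-t})}{2-\tau}\le\Ex[p_t]\le\frac{Mq^{-t}}{2-\tau},
\]
and so $\Pbar(N,M)\sim U_N/(2-\tau)$. If $\ell_q=2$, then $\Pe^*(N,M)$ has the same asymptotics by Theorem~\ref{thm:main}. Otherwise, Theorem~\ref{thm:overhead}(iii) and \eqref{eq:low} give $\limsup\Pe^*/\Pbar\le1-1/(12q)$.

\section{Proof of Theorem~\ref{thm:overhead}}
\label{sec:overhead}

\subsection{Overview}
A class of size $c\ge2$ contains $c(c-1)$ ordered pairs, and $\psi(c)=c(c-1)/(c-\tau)$. Hence
\begin{equation}
D_t(\cC)=\Ex\left[\sum_{(\bx,\bx')}\frac1{c(\bx)-\tau}\right],
\label{eq:pairs}
\end{equation}
where the sum is over ordered pairs of different members of one class, and $c(\bx)$ is the size of that class. Also, $\psi$ is superadditive. So if $\cC$ is split into sublists $\cC_i$, then
\begin{equation}
D_t(\cC)\ge\sum_iD_t(\cC_i).
\label{eq:super}
\end{equation}

By \eqref{eq:pairs}, a converse needs an upper bound on the class sizes and a lower bound on the number of confusable pairs. The next two lemmas supply these.

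\begin{lemma}
\label{lem:plotkin}
If $\cL$ is $\delta$-separated with $\delta\le1/(4q^3)$, then two distinct words of $\cL$ are collinear with at most $q-2$ other words of $\cL$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:plotkin}.
\end{IEEEproof}

For $\bx,\bx'\in\cX^n$, let $\sigma_T(\bx,\bx')$ be the probability that they agree on a uniformly random set of $T$ positions.

\begin{lemma}
\label{lem:pairs}
Let $qT\le n/2$, and let $d\le T/3$ be an odd positive integer. For every $\cL\subseteq\cX^n$ of size $K\ge1$ and every $\cG\subseteq\cL^2$,
\[
\frac{q^T}{K^2}\sum_{(\bx,\bx')\in\cG}\sigma_T(\bx,\bx')\ge1-2^{-d}e^{2q^2T^2/n}-\frac{|\cL^2\setminus\cG|}{K^2}\left(\frac{2eqT}d\right)^d.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:pairs}.
\end{IEEEproof}

Lemma~\ref{lem:pairs} allows any sufficiently sparse set of pairs to be discarded. We use this freedom to discard the covered pairs, which are sparse by Theorem~\ref{thm:rigid}. This proves the converse for small codes. We then reduce the general case to small codes by revealing the unerased positions in two stages, in the spirit of the straight-line bound \cite{sgb}.

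\subsection{Proof of item (i)}
If $q$ is a prime power, let $\delta\eqdef1/(4q^3)$. Otherwise take $\delta$ from Theorem~\ref{thm:rigid}.

\begin{lemma}
\label{lem:small}
Let $0<\zeta\le\delta/8$. There exist $\eta_1,\alpha,T_0>0$, depending only on $q$ and $\zeta$, such that if $T_0\le T\le\eta_1n$ and $e^{\zeta T}\le K\le e^{3\zeta T}$, then every $(n,K)$ code $\cC$ satisfies
\[
D_T(\cC)\ge(1-e^{-\alpha T})\,\kappa\,K^2q^{-T}.
\]
\end{lemma}
\begin{IEEEproof}
Choose $\mu\in(0,1/6)$ with $(2eq/\mu)^{2\mu}\le e^{\delta\zeta/2}$, and let $\eta_1\eqdef\min\{\delta/2,\mu/(4q^2)\}$. Throughout, $T$ is large in terms of $q$ and $\zeta$. Since $\kappa\le1$, we may assume that $D_T(\cC)\le K^2q^{-T}$.

Call a member of $\cC$ \emph{close} if it agrees with another member in more than $(1/q+\delta)n$ positions. A close member lies in a class of size at least two with probability at least
\[
(1/q+\delta-T/n)^T\ge q^{-T}(1+\delta)^T\ge q^{-T}e^{\delta T/2}.
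\]
Since $\psi(c)\ge c/2$ for $c\ge2$, the number of close members is at most $2K^2e^{-\delta T/2}\le2Ke^{-\delta T/8}$. Deleting them leaves a $\delta$-separated set $\cL$ of size
\begin{equation}
K'\ge(1-2e^{-\delta T/8})K\ge K/2\ge1/\delta.
\label{eq:Kprime}
\end{equation}

If $q$ is a prime power, let $\cG$ consist of all ordered pairs of distinct words of $\cL$. Otherwise let it consist of those that are not covered. In both cases, using Theorem~\ref{thm:rigid} in the second,
\begin{equation}
\frac{|\cL^2\setminus\cG|}{K'^2}\le2K'^{-\delta}\le4e^{-\delta\zeta T}.
\label{eq:sparse}
\end{equation}

Suppose that a pair of $\cG$ lies in a class whose other words are all collinear with the pair. That class has size at most $\ell_q$, by Lemma~\ref{lem:plotkin} or by the definition of $\cG$. The pair then contributes at least $\kappa$ to \eqref{eq:pairs}. Three distinct words that are not collinear lie in one class with probability at most $(1/q-\delta)^T$. By \eqref{eq:super} and the union bound,
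\[
D_T(\cC)\ge D_T(\cL)\ge\kappa\left[\sum_{(\bx,\bx')\in\cG}\sigma_T(\bx,\bx')-K'^3(1/q-\delta)^T\right].
\]
Apply Lemma~\ref{lem:pairs} with an odd $d\in[\mu T,2\mu T]$. By \eqref{eq:sparse} and the choice of $\mu$ and $\eta_1$,
\[
D_T(\cC)\ge\kappa K'^2q^{-T}\left[1-e^{-(\log2-1/2)\mu T}-4e^{-\delta\zeta T/2}-e^{(3\zeta-q\delta)T}\right].
\]
The three subtracted terms decay exponentially in $T$. The lemma now follows from \eqref{eq:Kprime}.
\end{IEEEproof}

Take $\zeta\eqdef\min\{\delta/8,1/(16A)\}$ in Lemma~\ref{lem:small}, and let $\eta\eqdef\eta_1/2$. Given $N,M,t$ satisfying \eqref{eq:range}, define
\[
T\eqdef\left\lceil\frac m{1-2\zeta/\log q}\right\rceil,\qquad n\eqdef N-t+T,\qquad\bar K\eqdef Mq^{-(t-T)}=q^{T-m}.
\]
Then $e^{2\zeta T}\le\bar K\le qe^{2\zeta T}$. If $m_0$ is large, we also have $T_0\le m\le T\le2m\le\eta_1n$, and
\[
T-m\le1+\frac{4\zeta m}{\log q}\le\frac mA\le\log_qM.
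\]
In particular, $T\le t$.

Let $\kappa'\eqdef(1-e^{-\alpha T})\kappa$. We claim that an $(n,K)$ code $\cC'$ of any size $K\ge0$ satisfies
\begin{equation}
D_T(\cC')\ge\kappa'q^{-T}(2\bar KK-\bar K^2).
\label{eq:tangent}
\end{equation}
Put $B\eqdef\lceil2\bar K\rceil$. For large $m_0$, Lemma~\ref{lem:small} applies to all sizes in $[\bar K/2,2B]$. There are three cases.
\begin{itemize}
\item If $K\le\bar K/2$, the right side of \eqref{eq:tangent} is not positive.
\item If $\bar K/2<K\le B$, use Lemma~\ref{lem:small} and $K^2\ge2\bar KK-\bar K^2$.
\item If $K>B$, split $\cC'$ into sublists with sizes in $[B,2B)$. Lemma~\ref{lem:small} and \eqref{eq:super} give $D_T(\cC')\ge\kappa'q^{-T}BK$.
\end{itemize}
This proves \eqref{eq:tangent}.

Now generate the $t$ unerased positions by choosing $t-T$ positions uniformly, and then $T$ of the remaining $n$. Fix the first choice. The symbols at those positions split $\cC$ into $q^{t-T}$ sublists, possibly empty, whose average size is $\bar K$. Each sublist is a code on the remaining $n$ positions. Summing \eqref{eq:tangent} over the sublists and averaging over the first choice gives
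\[
D_t(\cC)\ge\kappa'q^{-T}q^{t-T}\bar K^2=\kappa'M^2q^{-t}.
\]
Since $T\ge m$, item (i) follows on dividing by $M$.

\subsection{Proof of items (ii) and (iii)}
In each ensemble below, two different messages fall in the same class with probability $q^{-t}$. If $\ell_q=2$, take independent uniform codewords. Each term of \eqref{eq:pairs} is then at most $1/(2-\tau)=\kappa$. If $q$ is a prime power and $M=q^k$, encode $\mathbb F_q^k$ by a uniformly random $k\times N$ matrix. All class sizes are powers of $q$, so each term is at most $1/(q-\tau)=\kappa$. This proves item (ii).

For item (iii), let $k\eqdef\lceil\log_qM\rceil$. Restrict the linear encoder to a uniformly random $M$-subset of $\mathbb F_q^k$, chosen independently of the matrix. Given two selected messages, a fixed third point of the line through them is selected with probability $(M-2)/(q^k-2)\ge1/(2q)$. In that event, any class containing the pair has size at least three. The bound $1/(2-\tau)$ on the pair's term then improves to $1/(3-\tau)$, a saving of at least $1/6$. This proves item (iii).

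\section{Proof of Theorem~\ref{thm:rigid}}
\label{sec:rigid}

\subsection{Overview}
If covered pairs are abundant, then $3h$ suitably chosen words generate $h^3$ others by completing pairs to collinear triples twice. We show that the agreement fractions of these words define, in the limit, a matroid of rank $3h$. It belongs to the following class, in which cubic growth is impossible.

\begin{definition}
Let $\cM_q$ be the class of finite matroids $(V,\rk)$ for which there is a random subset $F$ of $V$ with
\[
\Pr\{S\subseteq F\}=q^{-\rk(S)}\quad\text{for all }S\subseteq V.
\]
\end{definition}

\begin{lemma}
\label{lem:matroid}
If $q$ is not a prime power, there is a constant $C_q$ such that every $(V,\rk)\in\cM_q$ has at most $C_q\rk(V)^2$ points.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:matroid}.
\end{IEEEproof}

\begin{lemma}
\label{lem:exceptional}
Let $\cL\subseteq\cX^n$ be $\delta$-separated, and let $\gamma\ge\sqrt{2\delta}$. For any nonempty family $\cS$ of words of $\cX^n$, at most $4/\gamma^2$ words $\bx\in\cL$ satisfy
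\begin{equation}
\left|\pi(\cS,\bx)-\pi(\cS)/q\right|\ge\gamma.
\label{eq:exceptional}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:exceptional}.
\end{IEEEproof}

\begin{remark}
The idea that a nearly quadratic number of special triples forces algebraic structure comes from the work of Elekes and Szab\'o \cite{es} on algebraic surfaces. Bays and Breuillard \cite{bb} develop it through combinatorial geometries. Matroids were attached to a class of nonlinear codes by Simonis and Ashikhmin \cite{sa}. The elements of their matroids are positions, whereas ours are codewords.
\end{remark}

\subsection{Constructing a grid}
Fix an integer $h>9C_q$, and suppose that the theorem is false. Then along a sequence $\delta\to0$ there are $\delta$-separated sets $\cL$ of size $K\ge1/\delta$ with more than $K^{2-\delta}$ covered pairs. All limits below are taken along this sequence.

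Let $\gamma^2\eqdef\max\{2\delta,1/\log K\}$, so that $\gamma\to0$. Call $\bx$ \emph{exceptional} for $\cS$ if \eqref{eq:exceptional} holds. By Lemma~\ref{lem:exceptional}, at most $4\log K$ words of $\cL$ are exceptional for a given $\cS$.

For each covered pair $(\ba,\bb)$, fix a word $\ba\circ\bb\in\cL$ that completes it to a collinear triple. Define
\[
\cH\eqdef\{(\ba,\bb,\bc):\ (\ba,\bb)\text{ and }(\ba\circ\bb,\bc)\text{ are covered}\}.
\]
Let $\nu(\bp)$ count the covered pairs with $\ba\circ\bb=\bp$, and let $\deg(\bp)$ count the words $\bc$ for which $(\bp,\bc)$ is covered. If $\ba\circ\bb=\bp$, then $(\bp,\ba)$ is covered and $\bb$ is collinear with it. Hence $\nu(\bp)\le q\deg(\bp)$ by Lemma~\ref{lem:plotkin}. The Cauchy--Schwarz inequality gives
\[
|\cH|=\sum_{\bp}\nu(\bp)\deg(\bp)\ge\frac1q\sum_{\bp}\nu(\bp)^2\ge\frac{K^{3-2\delta}}q.
\]

A \emph{grid} is a choice of $3h$ \emph{generators} $\ba_1,\dots,\ba_h,\bb_1,\dots,\bb_h,\bc_1,\dots,\bc_h\in\cL$ with $(\ba_i,\bb_j,\bc_k)\in\cH$ for all $i,j,k$. We count grids by the standard convexity argument (cf.\ \cite{erdos}). For independent uniform generators, three applications of Jensen's inequality give
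\[
\Ex\prod_{i,j,k}1_{\cH}(\ba_i,\bb_j,\bc_k)
\ge\Bigl(\Ex\prod_{i,j}1_{\cH}(\ba_i,\bb_j,\bc_1)\Bigr)^h
\ge\Bigl(\Ex\prod_i1_{\cH}(\ba_i,\bb_1,\bc_1)\Bigr)^{h^2}
\ge\Bigl(\frac{|\cH|}{K^3}\Bigr)^{h^3}.
\]
Thus there are at least $K^{3h-o(1)}$ grids.

A grid determines the words $\bp_{ij}\eqdef\ba_i\circ\bb_j$ and $\bz_{ijk}\eqdef\bp_{ij}\circ\bc_k$. Write $(\bx_v)_{v\in V}$ for the family of the generators and these derived words. The index set $V$ is fixed and has $3h+h^2+h^3$ elements. We discard three kinds of grids.

\begin{itemize}
\item[(a)] \emph{Grids with $\bz_{ijk}=\bz_{i'j'k'}$ for two different index triples.} Suppose that $k\ne k'$. The generators other than $\bc_k$ determine $\bp_{ij}$ and $\bz_{i'j'k'}$. Since $\bc_k$ is collinear with these two words, it has at most $q$ possible values by Lemma~\ref{lem:plotkin}. Suppose next that $i\ne i'$. The generators other than $\ba_i$ determine $\bz_{i'j'k'}$. This leaves at most $q$ values for $\bp_{ij}$, and then at most $q$ for $\ba_i$. The case $j\ne j'$ is symmetric. So there are at most $h^6q^2K^{3h-1}$ such grids.

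\item[(b)] \emph{Grids in which some generator after the first is exceptional for the generators listed before it.} There are at most $12h(\log K)K^{3h-1}$ of these.

\item[(c)] \emph{Grids for which, in some ordering of $V$, at most $3h-2$ of the words after the first are non-exceptional for the family of their predecessors.} Specify the ordering, the non-exceptional places, and then the words one at a time. This shows that there are at most $|V|!\,2^{|V|}K^{3h-1}(4\log K)^{|V|}$ such grids.
\end{itemize}
In total, at most $K^{3h-1+o(1)}$ grids are discarded. Far enough along the sequence some grid remains, and we fix one for each $\cL$.

\subsection{The limiting matroid}
Choose a position $I$ and a symbol $Y$ independently and uniformly. Let $F$ be the set of $v\in V$ such that $\bx_v$ has the symbol $Y$ at position $I$. For nonempty $S\subseteq V$,
\[
\Pr\{S\subseteq F\}=\pi\bigl((\bx_v)_{v\in S}\bigr)/q.
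\]
Since $V$ is fixed, we may pass to a subsequence along which the law of $F$ converges. From now on $F$ has the limiting law, and $f(S)\eqdef\Pr\{S\subseteq F\}$. Note that $f(\emptyset)=1$ and $f(\{v\})=1/q$.

The grids are not of kind (b), so $f$ equals $q^{-3h}$ on the set of generators. By collinearity and separation, $\pi(\ba,\bb)-\pi(\ba,\bb,\ba\circ\bb)\le2\delta$ for every covered pair. Adding a derived word to a family that contains its two parents therefore lowers $\pi$ by at most $2\delta$. It follows that
\begin{equation}
f(V)=q^{-3h}.
\label{eq:total}
\end{equation}

Take any ordering of $V$, and add its elements one at a time to the empty set. No step increases $f$. The grids are not of kind (c), so at least $3h$ steps, counting the first, divide $f$ by exactly $q$. To see this, pass to a further subsequence on which the non-exceptional places are the same, and use $\gamma\to0$. By \eqref{eq:total}, all the other steps leave $f$ unchanged. Every pair $(S,v)$ with $v\notin S$ occurs as a step of some ordering. Therefore $\rk(S)\eqdef-\log_qf(S)$ satisfies
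\[
\rk(\emptyset)=0,\qquad\rk(S\cup\{v\})-\rk(S)\in\{0,1\}.
\]

If this increment is zero, then $\Pr\{S\subseteq F,\ v\notin F\}=0$, and the same holds for every superset of $S$. The increments are thus non-increasing in $S$, which means that $\rk$ is submodular. Hence $(V,\rk)$ is a matroid of rank $3h$, and it belongs to $\cM_q$.

Finally, the grids are not of kind (a), so the words $\bz_{ijk}$ are distinct. By separation, $f\le q^{-2}$ on any two of their indices, so those two indices have rank two. The matroid therefore has at least $h^3>C_q(3h)^2$ points. This contradicts Lemma~\ref{lem:matroid} and proves Theorem~\ref{thm:rigid}.

\appendices

\section{Proof of Lemma~\ref{lem:plotkin}}
\label{app:plotkin}
We use Plotkin's counting argument \cite{plotkin}. Suppose that each of $\bx_3,\dots,\bx_{q+1}$ is collinear with $\bx_1,\bx_2$. Then $\pi(\bx_1,\bx_2)\ge1/q-\delta$, and adding each further word lowers $\pi$ by at most $2\delta$. So all $q+1$ words agree on a fraction at least $1/q-(2q-1)\delta$ of the positions. At every other position, at least two of them agree. Summing over the $P\eqdef\binom{q+1}2$ pairs gives
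\[
P\left(\frac1q+\delta\right)\ge P\left(\frac1q-(2q-1)\delta\right)+1-\frac1q.
\]
Hence $1/2\le1-1/q\le q^2(q+1)\delta\le3/8$, a contradiction.

\section{Proof of Lemma~\ref{lem:pairs}}
\label{app:pairs}
For a pair that agrees in $g$ positions, let $s\eqdef qg-n$. Then
\[
q^T\sigma_T=\prod_{i=0}^{T-1}\frac{q(g-i)}{n-i}=a_0\prod_{i=0}^{T-1}\left(1+\frac s{n-qi}\right)=\sum_{j=0}^Ta_js^j,
\]
where $0<a_0\le1$. Call this polynomial $\Phi(s)$, and let $\Phi_d(s)$ be its truncation at degree $d$. Since $1/n\le1/(n-qi)\le2/n$,
\begin{equation}
0\le a_j\le\frac{(2T/n)^j}{j!},\qquad(j+1)a_{j+1}\ge\frac{T-j}n\,a_j.
\label{eq:coeff}
\end{equation}
We establish three properties of $\Phi_d$.

First, $\Phi_d(s)\le\Phi(s)$ for every pair. For $s\ge0$ this is immediate. For $-n/2\le s<0$, the numbers $|s|/(n-qi)$ lie in $[0,1]$, and it is the Bonferroni inequality of odd order. For $s<-n/2$, equation \eqref{eq:coeff} and $d\le T/3$ give $a_{j+1}|s|^{j+1}\ge a_j|s|^j$ for $j<d$. Grouping each even term with the next one yields $\Phi_d(s)\le0\le\Phi(s)$.

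Second, since $|s|\le qn$,
\begin{equation}
\Phi_d(s)\le\sum_{j\le d}\frac{(2qT)^j}{j!}\le\left(\frac{2eqT}d\right)^d.
\label{eq:sup}
\end{equation}

Third, we bound the average of $\Phi_d$ over $\cL^2$, using the positivity argument of Delsarte \cite{delsarte} and Sidelnikov \cite{sidelnikov}. Identify $\cX$ with $\mathbb Z_q$, and let $\omega$ be a primitive $q$th root of unity. Then
\[
s=\sum_{i=1}^n\sum_{y=1}^{q-1}\omega^{y(x_i-x_i')}.
\]
So $s^j$ is a combination, with nonnegative coefficients, of characters of $\mathbb Z_q^n$ evaluated at $\bx-\bx'$. The average of each such character over $\cL^2$ is a squared modulus. The coefficient of the trivial character is $\Ex[Z^j]$, where $Z$ is the value of $s$ for two independent uniform words. Hence the average of $s^j$ over $\cL^2$ is at least $\Ex[Z^j]$, and $\Ex[Z^j]\ge0$. Since $\Ex[\Phi(Z)]=1$, equation \eqref{eq:coeff} gives
\begin{equation}
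\frac1{K^2}\sum_{\cL^2}\Phi_d(s)\ge1-\sum_{j>d}a_j\Ex[Z^j]\ge1-2^{-d}\,\Ex\bigl[e^{4TZ/n}\bigr]\ge1-2^{-d}e^{2q^2T^2/n}.
\label{eq:mean}
\end{equation}
The last step is Hoeffding's lemma, as $Z$ is a sum of $n$ independent centered variables with values in $[-1,q-1]$.

By the first property, $\sum_{\cG}\Phi\ge\sum_{\cL^2}\Phi_d-\sum_{\cL^2\setminus\cG}\Phi_d$. The lemma follows from \eqref{eq:sup} and \eqref{eq:mean}.

\section{Proof of Lemma~\ref{lem:matroid}}
\label{app:matroid}
The growth rate theorem \cite{gkw} implies that every minor-closed class of matroids has at least one of the following properties.
\begin{itemize}
\item[(a)] For some constant $C$, every member of rank $\rho$ has at most $C\rho^2$ points.
\item[(b)] For some prime power $\ell$, it contains all matroids representable over $\mathbb F_\ell$.
\item[(c)] It contains all simple matroids of rank two.
\end{itemize}
The class $\cM_q$ is minor-closed. To delete $v$, remove it from $F$. To contract $v$, first condition on $v\in F$, which turns $\Pr\{S\subseteq F\}$ into $q^{-(\rk(S\cup\{v\})-\rk(\{v\}))}$. It remains to exclude (b) and (c).

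Let $\chi(\lambda)\eqdef\sum_{S\subseteq V}(-1)^{|S|}\lambda^{\rk(V)-\rk(S)}$ be the characteristic polynomial \cite{cr}. For a member of $\cM_q$, inclusion--exclusion gives
\begin{equation}
\chi(q)=q^{\rk(V)}\Pr\{F=\emptyset\}\ge0.
\label{eq:chi}
\end{equation}
The simple rank-two matroid with $q+2$ elements has $\chi(\lambda)=(\lambda-1)(\lambda-q-1)$. This violates \eqref{eq:chi} and excludes (c).

The projective geometry of rank $\rho$ over $\mathbb F_\ell$ has $\chi(\lambda)=\prod_{i=0}^{\rho-1}(\lambda-\ell^i)$. Take the least $\rho$ with $\ell^{\rho-1}>q$. Since $q$ is not a power of $\ell$, the last factor of $\chi(q)$ is negative and all the others are positive. This violates \eqref{eq:chi} and excludes (b).

\section{Proof of Lemma~\ref{lem:exceptional}}
\label{app:exceptional}
Define vectors indexed by a position $i$ and a symbol $y$ by
\[
\bu_{\bx}(i,y)\eqdef\frac{1\{x_i=y\}-1/q}{\sqrt n},\qquad
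\bw(i,y)\eqdef\frac{1\{\text{every word of }\cS\text{ has }y\text{ at position }i\}}{\sqrt n}.
\]
Then $\|\bw\|\le1$, and
\[
\langle\bu_{\bx},\bu_{\bx'}\rangle=\pi(\bx,\bx')-1/q,\qquad\langle\bu_{\bx},\bw\rangle=\pi(\cS,\bx)-\pi(\cS)/q.
\]
Suppose that $j$ words of $\cL$ satisfy $\langle\bu_{\bx},\bw\rangle\ge\gamma$. Summing their vectors and using separation gives
\[
j^2\gamma^2\le\Bigl\|\sum\bu_{\bx}\Bigr\|^2\le j+j^2\delta\le j+j^2\gamma^2/2.
\]
Hence $j\le2/\gamma^2$. The same argument with $-\bw$ in place of $\bw$ completes the proof.

\end{document}
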